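# Valuated $\mathcal H$-Matroids, the Greedy Algorithm and the Dilworth Completion on Convex Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Fujishige characterized $\mathcal H$-matroids by the optimality of the greedy algorithm for linear functions $w$ with level sets in $\mathcal H$. We extend their theorem to objectives $f+w$, where $f$ is an arbitrary function on the feasible sets. For every $\mathcal H$, an exchange axiom guarantees optimality under all tie-breaking rules and from all optimal intermediate solutions. The axiom is also necessary if $\mathcal H$ is graded or if $f=0$, and the latter case is their theorem. For graded $\mathcal H$, a second axiom characterizes optimality under suitable tie-breaking. On a convex geometry, this second axiom holds exactly when a completion of $f$ on the copoints is M$^\natural$-concave.

We thereby answer their question on the Dilworth embedding. Every matroid on a convex geometry has a nullity-preserving representation in a classical matroid on the copoints, whereas an embedding on the original ground set can fail with four points. For our notion of representation, the number of copoints is asymptotically optimal in the worst case.

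## 1 Introduction

The greedy algorithm maximizes all linear functions over an independence system precisely when the system is a matroid [8, 15]. This theorem has been generalized in two directions.

The first direction restricts the weights, as in the algorithms for posets [9] and for matroids on convex geometries [13, 22]. Faigle and Fujishige [10] unified such results by prescribing a family $\mathcal H$ that must contain the level sets of the weights. Their main theorem says that the greedy algorithm is optimal for these weights exactly on the $\mathcal H$-matroids. They also embedded matroids on posets into classical matroids by a construction of Dilworth, and asked whether matroids on convex geometries have a similar representation. Later work describes the rank functions of hereditary $\mathcal H$-matroids [23] and the polyhedra of the poset case [4].

The second direction admits all weights and adds a nonlinear term. It leads to valuated matroids [6], well-layered maps [5] and M$^\natural$-concave or gross substitutes functions [14, 19, 20]; see [21] for the greedy characterization. A greedy theorem is also known for valuated supermatroids on atomic modular lattices [18], but the only convex geometries with such lattices are the Boolean ones.

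This paper joins the two directions. We maximize $f+w$, where $f$ is fixed and the level sets of $w$ lie in $\mathcal H$. Theorem 3.1 gives an exchange axiom that makes the greedy algorithm optimal however ties are broken and wherever it is restarted. The axiom is necessary for graded families, which include posets, convex geometries and antimatroids. For $f=0$ it is necessary for all $\mathcal H$, so the theorem of [10] is a special case. Theorem 3.2 characterizes, for graded $\mathcal H$, the weaker property that some run is optimal. The property that all runs *from the empty set* are optimal lies between these two. We characterize it only for $f=0$ and for families of ideals of a poset (Corollary 3.1).

In Section 4 we show that, on a convex geometry, the weaker property is equivalent to the M$^\natural$-concavity of a single function on the copoints. This gives the representation sought in [10], on an enlarged ground set. Section 5 shows that the enlargement cannot be avoided. It also determines the convex geometries on which the completion of [10] always is a matroid.

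Several of our ideas have known sources. Recognizing matroid-like objects by their edge directions goes back to Tomizawa (see [12]) and to [16], and underlies the demand types of [3]. The order used in our completions is Gale's [15]. The passage to copoints is dual to the description of an antimatroid by its poset of paths [17].

## 2 Valuated Independence Systems

Let $E$ be a set of $n$ elements. We write $X+e$ and $X-e$ for adding and deleting an element, and $\chi_X$ for the characteristic vector of $X$. A weight $w:E\to\mathbb R$ is identified with the corresponding linear function.

### 2.1 Feasible Weights and Chains

We recall the model of [10]. A non-empty family $\mathcal F\subseteq2^E$ is *constructible* if each non-empty $X\in\mathcal F$ has an element $e$ with $X-e\in\mathcal F$. Its rank function is $\rho(S)=\max_{X\in\mathcal F}|X\cap S|$. Let $\mathcal F(S)$ consist of the members contained in $S$. A *basis* of $\mathcal F(S)$ is a member that cannot be enlarged in $\mathcal F(S)$ by one element.

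Fix $\mathcal H\subseteq 2^E$ with $\emptyset,E\in\mathcal H$. A constructible $\mathcal F$ is an *$\mathcal H$-matroid* if

(M) for each $H\in\mathcal H$, every basis of $\mathcal F(H)$ has $\rho(H)$ elements.

This combines axioms (I) and (M) of [10].

By a *chain* we mean a family $\mathcal C=\{H_1\subset\dots\subset H_m=E\}$ of non-empty members of $\mathcal H$. It is *full* if $m=n$, and then it orders $E$ linearly. The family $\mathcal H$ is *graded* if every chain is contained in a full one. A *convex geometry* is a graded family closed under intersection, and its members are called *closed*.

A weight $w$ is *feasible* if all its level sets $W(\alpha)=\{e\mid w(e)\ge\alpha\}$ belong to $\mathcal H$. The non-empty ones form its *level chain*. Adding a constant to $w$ does not change this chain.

### 2.2 $\mathcal H$-Valuations

Let $\mathcal F$ be constructible and $f:\mathcal F\to\mathbb R$ arbitrary. We put $f=-\infty$ outside $\mathcal F$ and write $D(w)$ for the family of maximizers of $f+w$. The *profile* of $X\in\mathcal F$ with respect to a chain $\mathcal C$ is
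$$\pi(X)=\bigl(f(X),\,|X\cap H_1|,\dots,|X\cap H_m|\bigr).$$
A pair $(X,Y)$ of members of $\mathcal F$ is *$\mathcal C$-efficient* if, for all $X',Y'\in\mathcal F$ with $|X'|+|Y'|=|X|+|Y|$, the componentwise inequality $\pi(X')+\pi(Y')\ge\pi(X)+\pi(Y)$ forces equality. We call $f$ an *$\mathcal H$-valuation* if

(A) for every chain $\mathcal C$ and every $\mathcal C$-efficient pair $(X,Y)$ with $|X|<|Y|$, there are $e\notin X$ and $Z,Z'\in\mathcal F$ such that $X+e\in\mathcal F$ and
$$\pi(X+e)+\pi(Z)+\pi(Z')=2\pi(X)+\pi(Y).$$

This is a finite condition that does not mention weights.

If $w$ has level chain $\mathcal C$, then $f+w$ is a linear function of the profile, and all its coefficients except possibly the last are positive. Hence
$$\text{any two members of }D(w)\text{ form a }\mathcal C\text{-efficient pair.}\tag{1}$$

### 2.3 Discrete Concavity

A function $g:\mathbb Z^E\to\mathbb R\cup\{-\infty\}$ with non-empty domain is *M$^\natural$-concave* if, whenever $x,y$ lie in its domain and $x_i>y_i$,
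$$g(x)+g(y)\le g(x-\chi_i+d)+g(y+\chi_i-d)$$
holds for $d=0$ or for some $d=\chi_j$ with $x_j<y_j$. A set is *M$^\natural$-convex* if the function that is $0$ on it and $-\infty$ elsewhere is M$^\natural$-concave. A *root* is a vector $\pm\chi_a$ or $\chi_a-\chi_b$ with $a\ne b$. We use the following published facts.

(D1) If $g$ is M$^\natural$-concave and $x,y$ lie in its domain with $x(E)<y(E)$, then $g(x)+g(y)\le g(x+\chi_j)+g(y-\chi_j)$ for some $j$ with $x_j<y_j$ [20].

(D2) M$^\natural$-concavity is preserved by restriction to $\{0,1\}^E$, by the convolution $s\mapsto\sup_x(g(x)+g(s-x))$, and by the aggregation $x\mapsto\sup\{g(z)\mid z(B_j)=x_j\text{ for all }j\}$ over a partition $(B_j)$ of $E$. Here the result must have non-empty domain and avoid $+\infty$. Each point of the domain of $g$ maximizes $g+u$ for some linear $u$, and each non-empty set of maximizers of $g+u$ is M$^\natural$-convex [19, Chapter 6].

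(D3) The M$^\natural$-convex sets are the sets of lattice points of integral generalized polymatroids. These polyhedra are described by inequalities $l(T)\le x(T)\le b(T)$, $T\subseteq E$, with integer or infinite bounds. The subsets of the members of an M$^\natural$-convex set family form a classical matroid [11, 12, 19].

(D4) A pointed polyhedron with integer vertices, all of whose bounded and unbounded edges are parallel to roots, is an integral generalized polymatroid (Tomizawa; see [12, Theorem 17.1]).

(D5) If $\hat g$ is polyhedral concave and every non-empty set of maximizers of $\hat g+u$, $u$ linear, is an integral generalized polymatroid, then $\hat g$ is M$^\natural$-concave on $\mathbb Z^E$ [19, Chapter 6].

## 3 Nonlinear Optimization

We want to maximize $f+w$ over $\mathcal F$ for feasible weights $w$.

### 3.1 The Greedy Algorithm

- INITIALIZE: $X\leftarrow\emptyset$.
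- ITERATE: While $(f+w)(X+e)>(f+w)(X)$ for some $e\notin X$, choose an $e\notin X$ that maximizes $(f+w)(X+e)$ and set $X\leftarrow X+e$.
- OUTPUT $X$.

For $f=0$ this is the algorithm of [10]. An execution with any choices among ties is a *run*. A *restart* is an execution initialized with an arbitrary $X\in D(w-t)$, where $t\ge0$ is a constant. Since $\emptyset\in D(w-t)$ for large $t$, every run is a restart. Consider the following properties.

(G) For every feasible $w$, every restart ends in $D(w)$.

(V) For every feasible $w$ and all $X,Y\in D(w)$ with $|X|<|Y|$, there is $e\notin X$ with $X+e\in D(w)$.

**Theorem 3.1** *For every $\mathcal H$ and $f$ we have* (A) $\Rightarrow$ (V) $\Leftrightarrow$ (G). *If $\mathcal H$ is graded or $f=0$, then* (G) *holds if and only if $f$ is an $\mathcal H$-valuation. For $f=0$, these properties are also equivalent to* (M), *and to the optimality of all runs for all feasible weights.*

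*Proof.* Assume (A), and let $X,Y\in D(w)$ with $|X|<|Y|$. By (1), axiom (A) applies with the level chain of $w$. It gives three sets whose values under $f+w$ add up to three times the maximum. So $X+e\in D(w)$, and (V) holds.

Assume (V). We show that during a restart the current set $X$ always lies in $D(w-s)$ for some $s\ge0$. Take the least such $s$. If $s=0$, the algorithm stops with an optimal set. If $s>0$, then for $s'$ slightly below $s$ we have $X\notin D(w-s')\subseteq D(w-s)$. So $D(w-s)$ contains a set larger than $X$. By (V), some element increases $f+w$ by exactly $s$. No element does better, since $X\in D(w-s)$. The algorithm therefore continues, and each of its possible choices stays in $D(w-s)$. This proves (G). Note that we used (V) only for the weights $w-s$.

Assume (G), and let $X,Y\in D(w)$ with $|X|<|Y|$. For $\varepsilon>0$, the set $X$ is an admissible start for $w+\varepsilon$ but is not optimal. Hence $(f+w)(X+e)>(f+w)(X)-\varepsilon$ for some $e\notin X$. For small $\varepsilon$ this means $X+e\in D(w)$, which proves (V).

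Now let $f=0$. As in [10], each basis of $\mathcal F(H)$ is the output of a run for $w=\chi_H$, so the optimality of all runs implies (M). It remains to derive (A) from (M). Fix a chain. Enlarging $\emptyset$ one element at a time, first within $H_1$, then within $H_2$ and so on, we obtain sets $Z_k\in\mathcal F$, $0\le k\le\rho(E)$, with
$$|Z_k\cap H_j|=\min\{k,\rho(H_j)\}\quad\text{for all }j.$$
Let $(X,Y)$ be efficient, $|X|<|Y|$ and $s=|X|+|Y|$. Comparison with $(Z_{\lfloor s/2\rfloor},Z_{\lceil s/2\rceil})$ gives
$$|X\cap H_j|+|Y\cap H_j|=\min\{s,2\rho(H_j)\}\quad\text{for all }j.$$
Let $j$ be the first index with $2\rho(H_j)\ge s$. Then $X,Y\subseteq H_j$, and $|X\cap H_i|=|Y\cap H_i|=\rho(H_i)$ for $i<j$. By (M) there is $e\in H_j\setminus X$ with $X+e\in\mathcal F$, and $e$ lies in no earlier $H_i$. So (A) holds with $Z=Z_{|Y|-1}$ and $Z'=X$.

The implication (G) $\Rightarrow$ (A) for graded $\mathcal H$ is proved in Section 3.3. $\diamond$

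**Example 3.1** Let $E=V+z$ with $|V|>k\ge2$. The sets containing $z$, together with the subsets of $V$ of size at most $k$, form a convex geometry $\mathcal H(V,k)$. Let $\mathcal F$ consist of all sets of size at most $k$. Give $f$ *arbitrary* values $\le0$ on the $k$-subsets of $V$, and the value $0$ elsewhere on $\mathcal F$. Then $f$ is an $\mathcal H(V,k)$-valuation.

To see this, let $w$ be feasible, $\alpha$ its $k$-th largest value counted with multiplicity, and $X$ a heaviest $(k-1)$-set. If $w(z)\ge\alpha$, then $X$ extends to a heaviest $k$-set containing $z$. Otherwise $W(\alpha)$ is a $k$-set containing $X$ and $z$ has the next largest weight, so $W(\alpha)$ or $X+z$ is a best $k$-set for $f+w$. In both cases the gain is at most $\alpha$. Thus the best values for the sizes $0,\dots,k$ form a concave sequence, and each best set of size below $k$ extends to a best set of the next size. This gives (V).

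Such an $f$ need not be M$^\natural$-concave. For $k=2$, the values $f(\{1,2\})=f(\{1,3\})=-1$ and $f(\{2,3\})=0$ violate (D1).

**Example 3.2** Without gradedness, (G) does not imply (A). Let $E$ be the disjoint union of two 3-sets $A$ and $B$, and let $\mathcal H=\{\emptyset,A,E\}$. Let $\mathcal F$ consist of the subsets of $A$, the subsets of $B$ and one pair $X$ meeting both. Put $f(X)=1/2$ and $f(Z)=|Z\cap B|$ otherwise. For feasible $w$, the value of $X$ is below the average of the values of a pair in $A$ and a pair in $B$. So $X\notin D(w)$, and (V) follows directly. But $(X,A)$ is efficient for the chain $\{A,E\}$, and $X$ cannot be enlarged.

### 3.2 The Root Property

We say that $f$ has the *root property* for a class of weights if

(RP) whenever $w$ is an injective weight in the class and $D(w)$ consists of exactly two sets $X,Y$, the vector $\chi_X-\chi_Y$ is a root.

Let $\le$ be a partial order on $E$. A weight is *antitone* if $a\le b$ implies $w(a)\ge w(b)$. Let $R$ be the cone generated by the vectors $\chi_b-\chi_a$ with $a<b$, and write $z\preceq x$ if $z-x\in R$. By Farkas' lemma, this means that $z(E)=x(E)$ and $z(I)\le x(I)$ for all ideals $I$. Define
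$$f^{\le}(z)=\max\{f(X)\mid X\in\mathcal F,\ z\preceq\chi_X\}\qquad(z\in\mathbb Z^E),$$
where $\max\emptyset=-\infty$. In the next lemma $\mathcal F$ may be any non-empty family.

**Lemma 3.1** *The following are equivalent:*

(i) *$f$ has the root property for antitone weights;*

(ii) *$f^\le$ is M$^\natural$-concave;*

(iii) *the restriction of $f^\le$ to $\{0,1\}^E$ is M$^\natural$-concave.*

*Proof.* By (D2), (ii) implies (iii). For injective antitone $w$, the maximizers of $f^\le+w$ are exactly the $\chi_X$ with $X\in D(w)$. The two points of a two-point M$^\natural$-convex set differ by a root, so (iii) implies (i).

Assume (i). For $z\in\mathbb R^E$, let $\hat g(z)$ be the maximum of $\sum_X\mu_Xf(X)$ over the probability vectors $\mu$ on $\mathcal F$ with $z\preceq\sum_X\mu_X\chi_X$. This is a polyhedral concave function. The function $\hat g+w$ is bounded above only for antitone $w$, and then its set of maximizers is
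$$Q(w)=\operatorname{conv}\{\chi_X\mid X\in D(w)\}+R_w,$$
where $R_w$ is generated by the $\chi_b-\chi_a$ with $a<b$ and $w(a)=w(b)$. This polyhedron is pointed and has $0/1$ vertices.

An edge of $Q(w)$ comes from a face of the hypograph of $\hat g$ that contains no vertical ray. So it equals $Q(v)$ for some antitone $v$. If $R_v\ne\{0\}$, the edge is parallel to a root. Otherwise $v$ is strictly antitone, and $D(v)=\{X,Y\}$ because no three $0/1$ vectors are collinear. Suppose $\chi_X-\chi_Y$ is not a root. The hyperplane of weights for which $X$ and $Y$ tie is then different from every hyperplane $\{v'\mid v'(a)=v'(b)\}$. So it contains an injective antitone $v'$ near $v$ with $D(v')=\{X,Y\}$, contrary to (i).

By (D4), each $Q(w)$ is an integral generalized polymatroid. By (D5), $\hat g$ is M$^\natural$-concave on $\mathbb Z^E$.

Clearly $f^\le\le\hat g$. For the reverse inequality, let $z$ be a lattice point in the domain of $\hat g$, and choose $w$ with $z\in Q(w)$. Among the lattice points $x\in Q(w)$ with $z-x\in R_w$, take one that maximizes a fixed strictly antitone integer weight.

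Suppose $x\notin\operatorname{conv}\{\chi_X\mid X\in D(w)\}$. Then $x+c(\chi_a-\chi_b)\in Q(w)$ for some $c>0$ and some generator $\chi_b-\chi_a$ of $R_w$. The bounds in (D3) are integers, and this direction changes each $x(T)$ at rate $0$ or $\pm1$. So $x+\chi_a-\chi_b\in Q(w)$, contrary to the choice of $x$.

Thus $x$ is a lattice point in a convex hull of $0/1$ vectors, and so $x=\chi_X$ with $X\in D(w)$. Since $w\cdot z=w(X)$, we obtain $\hat g(z)=f(X)\le f^\le(z)$. $\diamond$

For a full chain $\mathcal C$, let $f^{\mathcal C}$ be the function $f^\le$ for its linear order.

**Theorem 3.2** *For graded $\mathcal H$, the following are equivalent.*

(a) *For every feasible $w$, some run ends in $D(w)$.*

(b) *$f$ has the root property for feasible weights.*

(c) *$f^{\mathcal C}$ is M$^\natural$-concave for every full chain $\mathcal C$.*

(d) *For every full chain $\mathcal C$ and every $\mathcal C$-efficient pair $(X,Y)$ with $|X|<|Y|$, there is $e\in Y\setminus X$ with $f(X+e)+f(Y-e)=f(X)+f(Y)$.*

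(e) *For every feasible $w$ and every full chain containing its level chain, the run that breaks ties in favour of the earliest element ends in $D(w)$.*

*Proof.* (a) $\Rightarrow$ (b). Let $w$ be injective and feasible with $D(w)=\{X,Y\}$. All weights near $w$ are feasible and have no maximizers other than $X$ and $Y$. Let $\Lambda$ be the hyperplane on which $X$ and $Y$ tie.

Each comparison made by the algorithm is between two sets that differ by a root. If $\chi_X-\chi_Y$ is not a root, we can therefore choose $v\in\Lambda$ near $w$ at which no such comparison is tied. All weights near $v$ then have one and the same run. But the unique optimum is $X$ on one side of $\Lambda$ and $Y$ on the other, contrary to (a).

(b) $\Rightarrow$ (c). This follows from Lemma 3.1.

(c) $\Rightarrow$ (d). By (D1) there are $e\in Y\setminus X$ and $X',Y'\in\mathcal F$ with
$$\chi_{X+e}\preceq\chi_{X'},\qquad\chi_{Y-e}\preceq\chi_{Y'},\qquad f(X')+f(Y')\ge f(X)+f(Y).$$
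Efficiency forces equality in all three relations.

(d) $\Rightarrow$ (e). Let $e_1,\dots,e_n$ be the order of the chain, and put $w'(e_i)=w(e_i)-i\varepsilon$. For small $\varepsilon>0$, the run in (e) is a run for $w'$, and $D(w')\subseteq D(w)$. The level chain of $w'$ is the given full chain. By (1) and (d), property (V) holds for all weights $w'-s$. The proof of (V) $\Rightarrow$ (G) shows that the run ends in $D(w')$.

Finally, (e) implies (a) because $\mathcal H$ is graded. $\diamond$

### 3.3 Necessity of the Exchange Axiom

Fix a chain $\mathcal C$ with blocks $B_j=H_j\setminus H_{j-1}$, where $H_0=\emptyset$. The *type* of a set $X$ is $\tau(X)=(|X\cap B_1|,\dots,|X\cap B_m|)$. On $\mathbb Z^m$ we use $\preceq$ for the order $1<\dots<m$.

**Lemma 3.2** *Let $\mathcal H$ be graded and let $f$ have the root property for feasible weights.*

(i) *If $w$ has level chain $\mathcal C$, then $\tau(D(w))$ is M$^\natural$-convex.*

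(ii) *Every $\mathcal C$-efficient pair lies in $D(w)$ for some $w$ with level chain $\mathcal C$.*

*Proof.* Extend $\mathcal C$ to a full chain $\mathcal C'$. Put $w_0=\sum_j\chi_{H_j}$ and $f_\varepsilon=f+\varepsilon w_0$ for $\varepsilon\ge0$. Adding $\varepsilon w_0$ keeps a weight strictly decreasing along $\mathcal C'$, so $f_\varepsilon$ has the root property for such weights. By Lemma 3.1, $f_\varepsilon^{\mathcal C'}$ is M$^\natural$-concave. Its aggregation over the blocks is
$$g_\varepsilon(x)=\max\{f_\varepsilon(Z)\mid Z\in\mathcal F,\ x\preceq\tau(Z)\}.$$
Indeed, $z\preceq\chi_Z$ implies the same relation between the block sums. Conversely, any $x\preceq\tau(Z)$ is obtained from $\chi_Z$ by moving units from the last element of a block to the first element of the next. By (D2), $g_\varepsilon$ is M$^\natural$-concave.

(i) The values $u_j$ of $w$ on the blocks are strictly decreasing. So $\tau(D(w))$ is the set of maximizers of $g_0+u$.

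(ii) The convolution of $g_\varepsilon$ with itself is the M$^\natural$-concave function
$$h(s)=\max\{f_\varepsilon(X')+f_\varepsilon(Y')\mid s\preceq\tau(X')+\tau(Y')\}.$$
Let $(X,Y)$ be efficient and $s=\tau(X)+\tau(Y)$. Each pair competing for $h(s)$ has either the same total profile as $(X,Y)$ or a smaller total $f$-value. Hence $h(s)=f_\varepsilon(X)+f_\varepsilon(Y)$ for small $\varepsilon>0$.

Choose $u$ such that $s$ maximizes $h+u$. Since $h(s+\chi_{j+1}-\chi_j)\ge h(s)$, we have $u_j\ge u_{j+1}$. Therefore $w=\varepsilon w_0+\sum_ju_j\chi_{B_j}$ has level chain $\mathcal C$. For all $X',Y'\in\mathcal F$,
$$(f+w)(X')+(f+w)(Y')\le h(s)+u\cdot s=(f+w)(X)+(f+w)(Y).$$
So $X,Y\in D(w)$. $\diamond$

*End of the proof of Theorem 3.1.* Let $\mathcal H$ be graded and assume (G). Then (V) holds, and Theorem 3.2 gives the root property. Let $(X,Y)$ be $\mathcal C$-efficient with $|X|<|Y|$, and take $w$ from Lemma 3.2(ii). Put $x=\tau(X)$, $y=\tau(Y)$ and $S=\tau(D(w))$. By (D1) there is $j$ with $x+\chi_j,\ y-\chi_j\in S$.

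Describe $S$ by bounds $l,b$ as in (D3). Let $\mathcal T$ be the family of index sets $T$ with $j\notin T$ and $x(T)=l(T)$, and put
$$w'=w-\delta\sum_{T\in\mathcal T}\sum_{i\in T}\chi_{B_i}.$$
For small $\delta>0$, the weight $w'$ has level chain $\mathcal C$. Moreover, $D(w')$ consists of the members of $D(w)$ whose types attain $l(T)$ for all $T\in\mathcal T$. It contains $X$ and a set of type $x+\chi_j$. By (V), it contains a set $X+e$. If $e\in B_i$, then $i$ lies in no member of $\mathcal T$.

We claim that $x+\chi_j-\chi_i\in S$. The upper bounds hold because they hold for $x+\chi_j$. A lower bound could fail only if $i\in T$, $j\notin T$ and $x(T)=l(T)$, which we have just excluded.

Choose $Z,Z'\in D(w)$ of types $x+\chi_j-\chi_i$ and $y-\chi_j$. The types of $X+e$, $Z$ and $Z'$ add up to $2x+y$. On $D(w)$, the value of $f$ is an affine function of the type. So the profiles add up as (A) requires. $\diamond$

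### 3.4 Families of Ideals

For feasible sets that are ideals of a poset, the axiom simplifies and ties do not matter.

**Corollary 3.1** *Let $\mathcal H$ be the family of ideals of $(E,\le)$ and let $\mathcal F\subseteq\mathcal H$. Then* (G) *and the conditions of Theorem 3.2 are all equivalent to*

(P) *for all $X,Y\in\mathcal F$ with $|X|<|Y|$, there are $a\le b$ in $Y\setminus X$ with $f(X+a)+f(Y-b)\ge f(X)+f(Y)$.*

*Proof.* The feasible weights are the antitone ones. So (P) implies (V), hence (G), and hence (a).

Assume (b). By Lemma 3.1 and (D1), there are $e\in Y\setminus X$ and $X',Y'\in\mathcal F$ with $\chi_{X+e}\preceq\chi_{X'}$, $\chi_{Y-e}\preceq\chi_{Y'}$ and $f(X')+f(Y')\ge f(X)+f(Y)$. Evaluation on the ideals $X$ and $Y$ shows that $X'=X+a$ and $Y'=Y-b$ for some $a,b$. Then $\chi_b\preceq\chi_e\preceq\chi_a$, which means $a\le e\le b$. As $X$ and $Y$ are ideals, both $a$ and $b$ lie in $Y\setminus X$. $\diamond$

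## 4 The Dilworth Completion on Convex Geometries

From now on $\mathcal H$ is a convex geometry.

### 4.1 Copoints

A *copoint* is a closed set $C$ that is maximal among the closed sets avoiding some element $e$. By gradedness $C+e$ is closed, so $C$ determines $e$. We write $e=\lambda(C)$. Let $P$ be the set of copoints, ordered by inclusion. If $H$ is closed and $e\notin H$, then $H\subseteq C$ for some $C$ with $\lambda(C)=e$. In particular, each closed set is the intersection of the copoints containing it.

For weights $w$ on $E$ and $v$ on $P$, put
$$w^\uparrow(C)=\max_{e\notin C}w(e),\qquad v^\downarrow(e)=\min_{\lambda(C)=e}v(C).$$
The weight $w^\uparrow$ is antitone. For antitone $v$ we have
$$\{e\mid v^\downarrow(e)\ge\alpha\}=\bigcap\{C\in P\mid v(C)<\alpha\},\tag{2}$$
where an empty intersection is $E$. Indeed, if $e\notin C$ and $v(C)<\alpha$, then a copoint $C'\supseteq C$ with $\lambda(C')=e$ also has $v(C')<\alpha$. The other inclusion is immediate. By (2), $v^\downarrow$ is feasible, and $(w^\uparrow)^\downarrow=w$ for every feasible $w$.

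### 4.2 The Completion

A *lift* of $X\in\mathcal F$ is a set $X'\subseteq P$ whose complement is mapped bijectively onto $E\setminus X$ by $\lambda$. Put $f'(X')=f(X)$. The *Dilworth completion* of $f$ is
$$\tilde f(Z)=\max\{f'(X')\mid X'\text{ a lift},\ \chi_Z\preceq\chi_{X'}\}\qquad(Z\subseteq P).$$

**Theorem 4.1** *On a convex geometry, the conditions of Theorem 3.2 hold if and only if $\tilde f$ is M$^\natural$-concave. Moreover, for every antitone $v$,*
$$\max_{Z\subseteq P}(\tilde f+v)(Z)-v(P)=\max_{X\in\mathcal F}(f+v^\downarrow)(X)-v^\downarrow(E).\tag{3}$$
*In particular, the problem for a feasible $w$ reduces to maximizing $\tilde f+w^\uparrow$.*

*Proof.* For antitone $v$, the functions $\tilde f+v$ and $f'+v$ have the same maximum. A best lift of $X$ omits, for each $e\notin X$, a copoint of least weight in $\lambda^{-1}(e)$. Its value is $f(X)+v(P)-v^\downarrow(E\setminus X)$. This proves (3).

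Let $v$ also be injective. Then $v^\downarrow$ is injective and feasible, and each $e$ has a unique lightest copoint $C_e\in\lambda^{-1}(e)$. The maximizers of $f'+v$ are the sets $P\setminus\{C_e\mid e\notin X\}$ with $X\in D(v^\downarrow)$. Two of them differ by a root exactly when the corresponding sets $X$ do.

Every injective feasible $w$ arises in this way. To see this, perturb $w^\uparrow$ slightly to an injective antitone $v_0$. Then $v_0^\downarrow$ orders $E$ as $w$ does. Choose a strictly increasing $\theta:\mathbb R\to\mathbb R$ with $\theta\circ v_0^\downarrow=w$, and take $v=\theta\circ v_0$.

Thus $f$ has the root property for feasible weights if and only if $f'$ has it for antitone weights. Lemma 3.1, applied to $f'$ on $P$, completes the proof. $\diamond$

### 4.3 Representation in Classical Matroids

The *nullity* of a closed set in an $\mathcal H$-matroid is $\nu(H)=|H|-\rho(H)$. A *representation* of the $\mathcal H$-matroid consists of a classical matroid $N$ and subsets $\varphi(e)$ of its ground set such that, with $\varphi(X)=\bigcup_{e\in X}\varphi(e)$,
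$$\nu_N\bigl(\varphi(G)\cap\varphi(H)\bigr)=\nu(G\cap H)\qquad(G,H\in\mathcal H).\tag{4}$$
Here $\nu_N$ is the nullity function of $N$. In particular, $\nu_N(\varphi(H))=\nu(H)$.

An *embedding* is a classical matroid on $E$ whose rank function agrees with $\rho$ on $\mathcal H$. It is a representation with $\varphi(e)=\{e\}$.

**Corollary 4.1** *Every matroid on a convex geometry has a representation on the set of copoints, with $\varphi(e)=\{C\in P\mid e\notin C\}$.*

*Proof.* Take $f=0$. By Theorems 3.1 and 4.1, the domain of $\tilde f$ is M$^\natural$-convex. By (D3), the subsets of its members form a classical matroid $N$. The set $I=\varphi(G)\cap\varphi(H)$ is an ideal of $P$, and its complement consists of the copoints that contain $G$ or $H$. So $(\chi_I)^\downarrow=\chi_{G\cap H}$ by (2). Equation (3) with $v=\chi_I$ is now (4). $\diamond$

If $\mathcal H$ consists of the ideals of a poset, its copoints are the sets $E\setminus\{b\mid b\ge e\}$. Then $\lambda$ identifies $P$ with $E$, and $\varphi(H)=H$ for closed $H$. So Corollary 4.1 contains the embedding theorem of [10] for posets, and Theorem 4.1 extends it to valuations.

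## 5 Limits of Representation

Our examples use a variant of the usual construction of paving matroids. For a family $\mathcal N$ of $d$-sets, let $\mathcal F_{\mathcal N}$ consist of all sets of size at most $d$ that are not in $\mathcal N$.

**Lemma 5.1** *Suppose that no closed set $U$ has a $(d-1)$-subset $S$ with $|U\setminus S|\ge2$ and $S+e\in\mathcal N$ for all $e\in U\setminus S$. Then $\mathcal F_{\mathcal N}$ is an $\mathcal H$-matroid. A closed set $U$ has rank $d-1$ if $U\in\mathcal N$, and rank $\min\{|U|,d\}$ otherwise.*

*Proof.* A basis of $\mathcal F_{\mathcal N}(U)$ with fewer than $d-1$ elements equals $U$. If a basis has $d-1$ elements, the hypothesis shows that it equals $U$ or that $U\in\mathcal N$. All other bases have $d$ elements. $\diamond$

### 5.1 Embeddings on the Ground Set

**Example 5.1** Take a triangle $x,a,c$ in the plane and a point $b$ inside it. All subsets except $\{x,a,c\}$ are closed. By Lemma 5.1, $\mathcal N=\{\{x,a\},\{x,c\}\}$ defines an $\mathcal H$-matroid with
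$$\rho(\{x\})=\rho(\{x,a\})=\rho(\{x,c\})=1,\qquad\rho(\{a,c\})=2.$$
In an embedding, $a$ and $c$ would both be parallel to $x$ but not to each other. So there is no embedding.

The completion used in [10] is $\tilde{\mathcal F}=\{X\subseteq E\mid |X\cap H|\le\rho(H)\text{ for all }H\in\mathcal H\}$.

**Theorem 5.1** *Let $\mathcal H$ be a convex geometry.*

(i) *$\tilde{\mathcal F}$ is a classical matroid for every $\mathcal H$-matroid $\mathcal F$ if and only if any two closed sets that meet have a closed union. In that case $\tilde{\mathcal F}$ is an embedding.*

(ii) *Let $T$ be a 6-set disjoint from $E$, and let $\mathcal H^+=\{H\cup S\mid H\in\mathcal H,\ S\subseteq T\}$. Every $\mathcal H^+$-matroid has an embedding if and only if $\mathcal H$ is closed under unions, that is, consists of the ideals of a poset.*

*Proof.* Suppose that $A$ and $B$ are closed and $A\cup B$ is not. Join $A\cap B$ to $A$ and to $B$ by sequences of closed sets $A_i$ and $B_j$ that grow by single elements. Choose a non-closed $A_i\cup B_j$ with $i+j$ minimal, and put $K=A_{i-1}\cup B_{j-1}\supseteq A\cap B$. Then there are distinct $a,c\notin K$ such that
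$$K,\ K+a,\ K+c\in\mathcal H,\qquad K+a+c\notin\mathcal H.\tag{5}$$

(i) If closed sets that meet have closed unions, then $\rho$ is submodular on such pairs [10, Lemma 2.1]. A theorem of Edmonds ([7]; see also [11]) says that a non-negative integer function that is submodular on the intersecting pairs of an intersecting family defines a matroid by the inequalities above. Its rank on $H$ is $\rho(H)$, since $\mathcal F\subseteq\tilde{\mathcal F}$.

Otherwise (5) holds with some $x\in K$. Apply Lemma 5.1 to $\mathcal N=\{K+a,K+c\}$. The family $\tilde{\mathcal F}$ contains $K$ and the larger set $K-x+a+c$, but neither $K+a$ nor $K+c$. So it is not a matroid.

(ii) Sufficiency is the poset case. For necessity take (5), let $T=\{1,\dots,6\}$, and write small sets as words. Put
$$\mathcal N=\{K\cup S\mid S=12a,\ 12c,\ 34a,\ 34c,\ 56a\}.$$
The only $(|K|+2)$-sets with two extensions in $\mathcal N$ are $K\cup12$ and $K\cup34$. Since $K+a+c$ is not closed, Lemma 5.1 applies to $\mathcal H^+$.

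Suppose $r$ is the rank function of an embedding, and put $h(S)=r(K\cup S)-|K|$. Submodularity gives
$$h(12ac)\le h(12a)+h(12c)-h(12)=2,$$
and likewise $h(34ac)\le2$. Since $h(1234ac)\ge h(1234)=3$, it follows that $h(ac)\le2+2-3=1$. Hence
$$3=h(56c)\le h(56ac)\le h(56a)+h(ac)-h(a)\le2,$$
a contradiction. $\diamond$

### 5.2 Approximate Embeddings

Let the *distortion* of an $\mathcal H$-matroid be the infimum of the $\alpha$ for which some monotone submodular $h:2^E\to\mathbb R$ satisfies $\rho\le h\le\alpha\rho$ on $\mathcal H$.

For maxima of non-negative linear functions, the analogous quantity has order $\sqrt n$ in the worst case [1, 2]. The upper bound below is that of [2], and the grid is the example of [1]. What we add is that the grid can be realized by a matroid on a convex geometry.

**Theorem 5.2** *The distortion is at most $\sqrt n$. For each $m\ge2$, there is a matroid on a convex geometry with $n=m^2+m$ points, all of whose independent sets are closed, with distortion at least $m/2$.*

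*Proof.* Let $x$ maximize $\sum_e\log x_e$ over $\operatorname{conv}\{\chi_X\mid X\in\mathcal F\}$, where the sum runs over the elements that occur in $\mathcal F$. Optimality gives $\sum_{e\in X}1/x_e\le n$ for $X\in\mathcal F$. By the Cauchy–Schwarz inequality, $\rho(S)^2\le n\,x(S)$. Also $x(S)\le\rho(S)\le\rho(S)^2$. So $h(S)=\sqrt{n\,x(S)}$ proves the upper bound.

For the lower bound, let $V$ be an $m\times m$ grid and $L$ a set of $m$ further points. Let $\Delta$ consist of the subsets of rows and the sets that meet each row at most once. Declare $X\cup Y$ closed, for $X\subseteq V$ and $Y\subseteq L$, if $X\in\Delta$ or $Y=L$. This family is closed under intersection. It is graded, since between two nested closed sets one can add the points of $L$ first.

Let $\mathcal F$ consist of the sets $X\cup Y$ of size at most $m$ with $X$ contained in a row. If $Y=L$, all bases of $\mathcal F(X\cup Y)$ have size $m$. If $X\in\Delta$, then $\mathcal F(X\cup Y)$ is a truncated direct sum of two uniform matroids. So (M) holds. Rows have rank $m$, and sets meeting each row at most once have rank at most $1$.

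Let $\rho\le h\le\alpha\rho$ on $\mathcal H$. We choose one point from each row in turn. The set $X$ chosen so far has $h(X)\le\alpha$, and adding the whole next row would gain at least $m-\alpha$. By submodularity, one of its points gains at least $(m-\alpha)/m$. After $m$ steps we have $\alpha\ge m-\alpha$. $\diamond$

### 5.3 The Size of a Representation

The number of copoints can be exponential in $n$. For representations in the sense of (4), this is unavoidable.

**Theorem 5.3** *For $n=2k+2\to\infty$, there are matroids on convex geometries with $n$ points such that every representation has at least $(1-o(1))|P|=\Omega(2^n/\sqrt n)$ elements.*

*Proof.* Take $\mathcal H(V,k)$ from Example 3.1 with $|V|=2k+1$. Its copoints are the $k$-subsets of $V$ and the sets $E-x$ with $x\in V$. So $|P|=\binom{2k+1}k+2k+1$.

Choose each $k$-subset of $V$ independently with probability $k^{-1/2}$. For each $(k+1)$-subset of $V$ that contains fewer than two chosen sets, add two of its $k$-subsets. A given $(k+1)$-subset needs this with probability $o(1)$, and there are as many $(k+1)$-subsets as $k$-subsets. So there is a family $\mathcal N$ of $o(|P|)$ $k$-subsets with at least two members in every $(k+1)$-subset of $V$. By Lemma 5.1, $\mathcal F_{\mathcal N}$ is an $\mathcal H(V,k)$-matroid.

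Let $(N,\varphi)$ be a representation, and let $S\notin\mathcal N$ be a $k$-subset of $V$. Since $\nu(S)=0$ and $\nu(S+z)=1$, some element $p_S\notin\varphi(S)$ lies on a circuit in $\varphi(S+z)$.

Take $x\in V\setminus S$ and distinct $S_1,S_2\in\mathcal N$ contained in $S+x$. By (4), the sets $\varphi(S_1)$ and $\varphi(S_2)$ are dependent and their intersection is independent. So their union $\varphi(S+x)$ has nullity at least $2$. But $\varphi(S+x+z)$ has nullity exactly $2$, so all its circuits lie in $\varphi(S+x)$. Hence $p_S\in\varphi(x)$.

We conclude that $S=\{x\in V\mid p_S\notin\varphi(x)\}$. The elements $p_S$ are therefore distinct, and there are $(1-o(1))|P|$ of them. $\diamond$
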